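\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{Def}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Av}{Av}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\newcommand{\vep}{\varepsilon}
\newcommand{\algrule}{\par\noindent\rule{\textwidth}{0.5pt}\par}

\begin{document}

\begin{center}
{\Large\bf Efficient inference on a sparse Gaussian change point\\[1mm] from one pass with limited memory}
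\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A sequence of $T$ independent Gaussian vectors in $\R^p$ with identity covariance changes its mean once. The jump is unknown and $s$-sparse, and its norm lies in a known range $[\xi,2\xi]$ with $\xi\le1$. The data are read once, with $M$ bits of memory. We assume that $\log(p\vee T)\ll s\ll\sqrt p$ and that both segments have length at least $s^2/\xi^2$. For $p\log(p\vee T)\ll M\ll ps$ we determine the exact asymptotic minimax risk of locating the change, for every bounded loss that increases with the absolute error. It is the risk of a centered normal error with variance $2ps/(\xi^4M\log2)$, and one estimator attains it for all these losses. This gives the shortest fixed width confidence intervals, including the constant. For vanishing jumps we further show that, when $M=O(ps)$, every uniform limiting law on the usual scale has finite Fisher information. The classical argmax law of Brownian motion with triangular drift has infinite Fisher information, and we prove that it is attainable in one pass if and only if $M/(ps)\to\infty$.
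\end{abstract}

\noindent{\it Keywords: change point, inference, high dimensions, memory constraint, efficiency bound, limiting distribution.}

\section{Introduction}\label{sec:intro}

A long high dimensional series is often read once and then discarded, so that any later statement about the time of a change must rest on a summary. We study this situation for the model
\begin{equation}\label{model}
x_t=\begin{cases}\theta_1+\vep_t,& t=1,\dots,\tau^0,\\ \theta_2+\vep_t,& t=\tau^0+1,\dots,T,\end{cases}
\end{equation}
with $x_t\in\R^p$ and independent $\cN(0,I_p)$ noise. The parameter of interest is $\tau^0$, and the two means are unknown. The jump $\eta=\theta_2-\theta_1$ has at most $s$ non-zero entries, its norm lies between $\xi$ and $2\xi$, and each segment contains at least $N$ observations.

If the means were known, one could use the least squares estimator
\begin{equation}\label{oracle}
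\tilde\tau^*=\argmin_{0\le t\le T}C^*(t),\qquad C^*(t)=\sum_{u\le t}\Big\{\eta^\top(x_u-\theta_1)-\tfrac12\|\eta\|_2^2\Big\}.
\end{equation}
When $\xi\to0$ and $N\xi^2\to\infty$, it satisfies
\begin{equation}\label{argmax}
\|\eta\|_2^2(\tilde\tau^*-\tau^0)\Rightarrow\argmax_{u\in\R}\{2W(u)-|u|\},
\end{equation}
where $W$ is a two sided Brownian motion \cite{BB,Yao}. Kaul, Fotopoulos, Jandhyala and Safikhani \cite{KFJS} proved that this law is unchanged when regularized estimates replace the means, provided that $s\log(p\vee T)=o(\xi\sqrt N)$. They interpret this as adaptation in the sense of Bickel \cite{Bickel}: not knowing the high dimensional nuisance parameter costs nothing.

Their procedure first learns the means and then goes back to the observations near the change. The estimator \eqref{oracle} never goes back, since it is a running minimum \cite{Page}. Chen, Wang and Samworth \cite{CWS} point out that offline intervals such as that of \cite{KFJS} need the stored history of the series. Their own online interval stores $O(p^2\log p)$ numbers and is reported soon after detection. Its length is bounded by $s/\xi^2$ times logarithmic factors, against $1/\xi^2$ in \eqref{argmax}. For detection alone, a logarithmic number of partial sum vectors suffices \cite{Moen}. Memory lower bounds are known for a range of estimation and testing problems with identically distributed data, see, e.g., \cite{Shamir,BBS,GHPS,WWD}. These bounds determine orders of magnitude, whereas a confidence interval needs a constant and a limiting law.

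The purpose of this article is to find that constant and that law for procedures which read the data once and keep $M$ bits. All our results assume
\[
\log(p\vee T)=o(s),\qquad s=o(\sqrt p),\qquad \xi\le1,\qquad s^2/\xi^2\le N\le T/4,
\]
and the procedures may use $s,\xi,N$ and $T$. The central quantity is
\begin{equation}\label{vT}
v_T=\frac1{\xi^2}\Big(\frac{2ps}{M\log2}\Big)^{1/2}.
\end{equation}

Our first contribution is an exact efficiency bound. Suppose that $p\log(p\vee T)=o(M)$ and $M=o(ps)$. We prove that for every bounded non-decreasing loss $L$,
\begin{equation}\label{main}
\inf_{\hat\tau}\ \sup_{\theta_1,\theta_2,\tau^0}E\,L\big(|\hat\tau-\tau^0|/v_T\big)\longrightarrow E\,L(|Z|),\qquad Z\sim\cN(0,1),
\end{equation}
where the infimum is over all one pass procedures with $M$ bits. Change point estimation is a standard example of a non-regular problem. Under this memory constraint its minimax theory is that of a regular problem with Fisher information $v_T^{-2}$. In particular, the shortest fixed width interval uses normal quantiles and not those of \eqref{argmax}.

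Our second contribution identifies when the adaptation found in \cite{KFJS} survives a single pass. For $\xi\to0$, the law \eqref{argmax} can be attained uniformly over the parameter space if and only if $M/(ps)\to\infty$. No fixed multiple of $ps$ is enough. The reason is that $O(ps)$ bits force any limiting law to have finite Fisher information, while the cusp of the density in \eqref{argmax} makes its Fisher information infinite. With two passes, $O(p\log(p\vee T))$ bits suffice.

The constant in \eqref{vT} has two sources. An observation must be summarized before it is known which coordinates matter, and one nat of memory buys at most two units of Fisher information about a Gaussian mean. The summary of a coordinate must then be held until later data show whether that coordinate has moved. Deciding when to erase it is an open ended sequential test. If the summary is to survive a shift of $\pm a$ with probability $\beta$, it must be held for an expected time of at least $4\beta/a^2$ when there is no shift. With $a^2=\xi^2/s$, these two exchange rates give the information
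\[
\xi^2\cdot2\cdot\frac{a^2}4\cdot\frac{M\log2}p=v_T^{-2}.
\]
The main work is to show that this accounting binds every algorithm, however it mixes coordinates and times, and that both exchange rates can be attained together.

Several ingredients are borrowed. The factor two between Fisher and mutual information appears in \cite{BO}; here it enters through Talagrand's transport inequality \cite{Tal}. That rare threshold exceedances attain it is known from low rate quantization \cite{MN} and from distributed estimation of a correlation \cite{HS,HLPS}. Charging each memory state for what it retains about earlier inputs follows \cite{BGW,BBS}. The erasure rule is a one sided sequential probability ratio test \cite{Wald}, used with a barrier near zero as in quickest search \cite{LPXG}.

Section \ref{sec:est} states the assumptions and the efficiency bound, and Section \ref{sec:law} treats limiting distributions. Section \ref{sec:alg} constructs the estimators. All proofs are in Appendix \ref{app:proofs}. The results are asymptotic, and we report no numerical study.

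\medskip
\noindent{\it Notation}: Logarithms are natural. We write $\ell_T=\log(p\vee T)$, $\bar M=M\log2$ and $a_T=\xi/\sqrt s$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Total variation is $\TV$, the squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $I(\cdot\,;\cdot\mid\cdot)$ is conditional mutual information. The letter $C$ without an argument denotes a universal constant. The quantities $p,s,\xi,N,M$ depend on $T$, limits are taken as $T\to\infty$, and $\Rightarrow$ is weak convergence.

\section{Assumptions and estimation properties}\label{sec:est}

We first specify the class of procedures.

\begin{Def}\label{def:onepass}
A one pass estimator with $M$ bits has states $S_t\in\{0,1\}^M$, with $S_0$ fixed, and is of the form
\[
S_t=f_t(S_{t-1},x_t,\omega),\quad t=1,\dots,T,\qquad\hat\tau=f_{T+1}(S_T,\omega)\in\R.
\]
The maps $f_t$ are measurable and may depend on $(T,p,s,\xi,N)$. The random seed $\omega$ is independent of the data. One pass intervals are defined in the same way.
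\end{Def}

Only the state carried from one observation to the next is charged. Computation, randomness and the clock are free.

\medskip
\noindent{\it {\bf Condition A (on the noise):} The vectors $\vep_1,\dots,\vep_T$ are independent $\cN(0,I_p)$.}

\medskip
\noindent{\it {\bf Condition B (on the parameter space):} The triple $(\theta_1,\theta_2,\tau^0)$ belongs to the set $\Theta$ defined by
\[
\|\theta_1\|_\infty\le T,\qquad\|\eta\|_0\le s,\qquad\xi\le\|\eta\|_2\le2\xi,\qquad N\le\tau^0\le T-N.
\]}

\noindent{\it {\bf Condition C (on rates):} (i) $\ell_T=o(s)$ and $s=o(\sqrt p)$. (ii) $\xi\le1$ and $s^2/\xi^2\le N\le T/4$.}

\medskip
The bound on $\theta_1$ only ensures that a running sum fits in $O(\ell_T)$ bits. The signal requirement $s^2\le N\xi^2$ is weaker than the one under which \cite{KFJS} obtain \eqref{argmax}. Our lower bounds use only $\theta_1=0$. They therefore also hold when the first mean is known, and for any class of noise distributions that contains $\cN(0,I_p)$.

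\begin{thm}[Lower bound]\label{thm:lower}
Suppose Conditions A, B and C hold, $M\ge p\log p$ and $v_T\to\infty$. Then every sequence of one pass estimators with $M$ bits satisfies, for each $x>0$,
\[
\limsup_{T\to\infty}\ \inf_\Theta P\big(|\hat\tau-\tau^0|\le xv_T\big)\le2\Phi(x)-1.
\]
\end{thm}

The bound does not improve as $N$ grows. A long second segment reveals $\eta$ as accurately as one likes, but it cannot restore what has been erased. The next result shows that the bound is exact.

\begin{thm}[Exact minimax risk]\label{thm:exact}
Suppose Conditions A, B and C hold, $p\ell_T=o(M)$ and $M=o(ps)$.

(i) The convergence \eqref{main} holds, with the supremum over $\Theta$, for every bounded non-decreasing $L:[0,\infty)\to[0,\infty)$. The estimator $\hat\tau$ of Theorem \ref{thm:alg2} attains the limit for all such $L$.

(ii) Let $0<\alpha<1$ and $z=\Phi^{-1}(1-\alpha/2)$. The smallest coverage probability over $\Theta$ of $[\hat\tau-zv_T,\hat\tau+zv_T]$ tends to $1-\alpha$. For any $z'<z$ and any one pass intervals with $M$ bits and length at most $2z'v_T$, the upper limit of the smallest coverage probability is less than $1-\alpha$.
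\end{thm}

\begin{rem}
Both requirements in Condition C(i) are used. When $s=o(\sqrt p)$, pooling the coordinates gives no evidence of a change during the first $O(s/\xi^2)$ observations after it, and this reduces the lower bound to one coordinate at a time. When $\ell_T=o(s)$, there is a range of $M$ below $ps$ in which running sums occupy a negligible part of the memory. We do not determine the constant for denser jumps, for unknown $\xi$, or for $M$ of exact order $ps$.
\end{rem}

\section{Limiting distributions under critical and large memory}\label{sec:law}

When $M$ reaches the order $ps$, the scale $v_T$ meets the classical scale $\xi^{-2}$. We say that an estimator has the {\it uniform limiting law} $G$ if $\|\eta\|_2^2(\hat\tau-\tau^0)\Rightarrow G$ along every sequence of parameters in $\Theta$. This is the property that makes intervals based on $G$ valid uniformly.

\begin{thm}[Limiting distributions under critical memory]\label{thm:fisher}
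Suppose Conditions A, B and C hold, $\xi\to0$, and $\limsup\bar M/(ps)\le\beta$ for some $0<\beta<\infty$. If a one pass estimator with $M$ bits has a uniform limiting law $G$, then $G$ has a density $g$ with $\sqrt g$ absolutely continuous, and its Fisher information satisfies
\[
4\int\big\{(\sqrt g)'\big\}^2\le\frac\beta2.
\]
\end{thm}

The law in \eqref{argmax} has the density \cite{BB,Yao}
\begin{equation}\label{density}
g^*(u)=\tfrac32e^{|u|}\Phi\big(-\tfrac32\sqrt{|u|}\big)-\tfrac12\Phi\big(-\tfrac12\sqrt{|u|}\big).
\end{equation}
Here $g^*(0)=1/2$ and $(g^*)'(u)\sim-(2\pi u)^{-1/2}$ as $u\downarrow0$. Its Fisher information is therefore infinite. This yields the necessity part of the following result.

\begin{thm}[Memory required for adaptation]\label{thm:iff}
Suppose Conditions A, B and C hold and $\xi\to0$. A one pass estimator with $M$ bits whose uniform limiting law is that of \eqref{argmax} exists if and only if $M/(ps)\to\infty$.
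\end{thm}

Sufficiency extends to non-vanishing jumps. If $\xi$ stays away from zero and $M/(ps)\to\infty$, the estimator of Theorem \ref{thm:alg3} equals $\tilde\tau^*$ with probability tending to one. It thus inherits the random walk limit given in \cite{KFJS}.

\section{Construction of efficient one pass estimators}\label{sec:alg}

Let $N'=\lfloor N/2\rfloor$. Let $\hat\theta_1$ and $\hat\theta_2$ be the averages of the first and the last $N'$ observations, with each entry rounded to a multiple of $1/T$. Put $r_T=4(\ell_T/N)^{1/2}$ and
\[
\hat\eta_j=(\hat\theta_{2j}-\hat\theta_{1j})\one\{|\hat\theta_{2j}-\hat\theta_{1j}|>2r_T\},\qquad w_j=|\hat\eta_j|,\qquad\sigma_j={\rm sign}(\hat\eta_j).
\]
The vector $\hat\eta$ becomes available only at time $T$. The observations between the two end segments are summarized in an {\it archive}, which is specified by a magnitude $a$, a barrier $c$, a constant $\kappa$, a block length $m$, a quantizer $q$ and a capacity.

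\algrule
\noindent{\bf Algorithm 1:} Maintaining an archive
\algrule
\noindent{\bf (Initialize):} Put $n=m\lceil\kappa/(ma^2)\rceil$. Divide time into {\it epochs} of length $n$, with a uniformly random offset, and divide each epoch into {\it blocks} of length $m$. Use the epochs contained in $(N',T-N']$.

\smallskip
\noindent{\bf Step 1 (record):} In each epoch, open a {\it record} for every coordinate $j$ and sign $\sigma=\pm1$. For each block $B$ of the epoch, write into it
\[
q\Big(\frac{\sigma}{\sqrt m}\sum_{t\in B}(x_{tj}-\hat\theta_{1j})\Big).
\]
\noindent{\bf Step 2 (erase):} If the epoch ends at time $t_0$, erase this record at the first time $t\in(t_0,T-N']$ at which
\[
a\sum_{u=t_0+1}^t\big\{\sigma(x_{uj}-\hat\theta_{1j})-a/2\big\}\le-c.
\]
\noindent{\bf Step 3 (overflow):} If the capacity would be exceeded, erase all records of the current epoch and write nothing more in that epoch.
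\algrule

Each record has a header of $C\ell_T$ bits, allocated when it is opened, for its label and its running sum. Apart from the records, $O(p\ell_T)$ bits are used. Finite precision is treated in Appendix \ref{app:alg}.

Fix $0<\delta<1/20$. Let $\varpi=1-\Phi(1/\delta)$, and let $\mathsf h(y)=-y\log y-(1-y)\log(1-y)$. Let $q_\Delta(z)=\Delta\lfloor z/\Delta+U\rfloor$, with a fresh uniform variable $U$ on $(0,1)$ at each use. We use three archives.
\[
\begin{array}{l|cccccc}
 &a&c&\kappa&m&q(z)&\text{capacity}\\ \hline
\text{I}&a_T&\delta&\delta^2&\lceil2(1+6\delta)\delta\,\mathsf h(\varpi)\,\xi^2v_T^2\rceil&\one\{z>1/\delta\}&(1-2\delta)M\\
\text{II}&\delta^{-4}a_T&1/\delta&1&\lceil\delta^3\xi^2v_T^2\rceil&q_1(z)&\delta M\\
\text{III}&\delta a_T&1/\delta&1&\lceil\delta/\xi^2\rceil&q_\delta(z)&M/2
\end{array}
\]
A record of Archive I is stored by its index among the binary strings of length $n/m$ with at most $(1+\delta)\varpi n/m$ ones. Any further ones are replaced by zeros, and we then call the record truncated. A value $q_\Delta(z)$ is stored as a signed integer in unary, which takes at most $|z|/\Delta+3$ bits.

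At time $T$ an archive is read using a set $\cJ\subseteq\{j:w_j>0\}$. For an epoch $e$, let $A_e$ be the set of $j\in\cJ$ whose record with sign $\sigma_j$ is still present. Let $q_{kj}$ be the entry of that record for block $k$, and put $V_e=\sum_{j\in A_e}w_j^2$. The epoch is {\it eligible} if $V_e\ge\delta\xi^2/2$. If a step below cannot be carried out, the output is arbitrary.

\algrule
\noindent{\bf Algorithm 2:} Efficient estimation when $M=o(ps)$
\algrule
\noindent{\bf Step 1:} Maintain Archives I and II. Let $\cJ_2=\{j:w_j>2\delta^{-4}a_T\}$. If $\sum_{j\in\cJ_2}w_j^2\ge\delta\xi^2$, read Archive II with $\cJ=\cJ_2$. Otherwise read Archive I with $\cJ=\{j:w_j>0\}\setminus\cJ_2$.

\smallskip
\noindent{\bf Step 2:} Put $\bar q(y)=Eq(y+Z)$, where $Z\sim\cN(0,1)$. For each block $k$ of an eligible epoch $e$, let $\hat\lambda_k$ minimize $|\Psi_k|$ on $[0,1]$, where
\[
\Psi_k(\lambda)=\sum_{j\in A_e}w_j\big\{q_{kj}-\bar q(\lambda\sqrt m\,w_j)\big\}.
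\]
\noindent{\bf Step 3:} Let $\hat e$ be the first eligible epoch whose last block has $\hat\lambda_k>1/2$. Within it, let $k'$ minimize $\sum_{i\le k}(2\cdot\one\{\hat\lambda_i>1/2\}-1)$ over $0\le k\le n/m$. Of the blocks $k'$ and $k'+1$, let $\hat k$ be the one whose $\hat\lambda$ is closer to $1/2$.

\smallskip
\noindent{\bf (Output):} $\hat\tau=t_{\hat k}-m\hat\lambda_{\hat k}$, where $t_k$ is the last time in block $k$.
\algrule

The blocks are much longer than the final error, and $\hat\lambda_k$ estimates the fraction of block $k$ that follows the change. This interpolation produces the normal limit. Archive II serves only for jumps with unusually large entries. When Archive I is read, define the standard error $\hat v$ by
\[
\hat v^2=\frac{m\,\varpi(1-\varpi)}{\varphi(1/\delta)^2\,V_{\hat e}}.
\]

\begin{thm}\label{thm:alg2}
Suppose Conditions A, B and C hold, $p\ell_T=o(M)$ and $M=o(ps)$. If $\delta=\delta_T\to0$ slowly enough, Algorithm 2 is a one pass estimator with $M$ bits, and for every $x>0$,
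\[
\liminf_{T\to\infty}\ \inf_\Theta P\big(|\hat\tau-\tau^0|\le xv_T\big)\ge2\Phi(x)-1.
\]
Along any sequence in $\Theta$ with $\|\eta\|_\infty=O(\xi/\sqrt s)$, we also have $(\hat\tau-\tau^0)/\hat v\Rightarrow\cN(0,1)$ and $\hat v\le\{1+o_p(1)\}v_T$.
\end{thm}

With more memory the blocks can be short, and plug in least squares can be applied to the archive.

\algrule
\noindent{\bf Algorithm 3:} Estimation when $M/(ps)\to\infty$
\algrule
\noindent{\bf Step 1:} Maintain Archive III and read it with $\cJ=\{j:w_j>0\}$. For each block $k$ of an eligible epoch $e$, put $D_k=\sum_{j\in A_e}w_j(\sqrt m\,q_{kj}-mw_j/2)$.

\smallskip
\noindent{\bf Step 2:} Take the first eligible epoch in which the last $\lceil\sqrt s\rceil$ values $D_k$ have a positive sum. Within it, let $\hat k$ minimize $\sum_{i\le k}D_i$.

\smallskip
\noindent{\bf (Output):} $\breve\tau=t_{\hat k}$.
\algrule

\begin{thm}\label{thm:alg3}
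Suppose Conditions A, B and C hold and $M/(ps)\to\infty$. If $\delta=\delta_T\to0$ slowly enough, Algorithm 3 is a one pass estimator with $M$ bits, and for every $\epsilon>0$,
\[
\sup_\Theta P\big(\xi^2|\breve\tau-\tilde\tau^*|>\epsilon\big)\to0.
\]
\end{thm}

\begin{rem}[Two passes]
In a second pass one can track the minimizer over $(N',T-N']$ of the partial sums of $\hat\eta^\top(x_t-\hat\theta_1)-\|\hat\eta\|_2^2/2$, with each term rounded to a multiple of $T^{-2}$. This needs $O(p\ell_T)$ bits. The second half of the proof of Theorem \ref{thm:alg3}, with $m=1$ and no quantizer, gives the same conclusion for this estimator. The threshold $ps$ is thus the price of not revisiting the data.
\end{rem}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proofs of Section \ref{sec:est}}

We begin with two lemmas. The first is the sequential testing inequality behind the factor $1/4$.

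\begin{lem}\label{lem:stop}
For every $\gamma>0$ there is $R_\gamma<\infty$ with the following property. Let $(\cF_r)_{r=0}^K$ be a filtration. Let $Y_0=0,Y_1,\dots,Y_K$ be adapted, with $Y_{r+1}-Y_r$ standard normal and independent of $\cF_r$. Let $I_0\ge I_1\ge\dots\ge I_K\ge0$ be bounded and adapted. If $Kb^2\ge R_\gamma$, then
\[
E\big[I_K\cosh(bY_K)e^{-Kb^2/2}\big]\le(1+2\gamma)\frac{b^2}4\sum_{r=0}^{K-1}EI_r.
\]
\end{lem}

\begin{proof}
Let $f(y)=(e^y-1-y)\one\{y>0\}$. Its derivative is absolutely continuous, and $f''-f'=\one\{y>0\}$ almost everywhere. Put
\[
\zeta_r^\pm=\pm bY_r-rb^2/2,\qquad F_r=\tfrac12\{f(\zeta_r^+)+f(\zeta_r^-)\}\ge0.
\]
Represent the step from $r$ to $r+1$ by a Brownian motion. It\^o's formula gives
\[
E(F_{r+1}\mid\cF_r)-F_r=\frac{b^2}4E\Big[\int_r^{r+1}\big(\one\{\zeta_t^+>0\}+\one\{\zeta_t^->0\}\big)dt\,\Big|\,\cF_r\Big]\le\frac{b^2}4,
\]
because $\zeta_t^++\zeta_t^-\le0$. Hence
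\[
E(I_{r+1}F_{r+1})\le E(I_rF_{r+1})\le E(I_rF_r)+\frac{b^2}4EI_r.
\]
Since $F_0=0$, we obtain $E(I_KF_K)\le(b^2/4)\sum_{r<K}EI_r$.

There is a constant $C_\gamma$ with $e^y\le(1+\gamma)f(y)+C_\gamma$ for all $y$. Therefore $\cosh(bY_K)e^{-Kb^2/2}\le(1+\gamma)F_K+C_\gamma$. Monotonicity gives $EI_K\le K^{-1}\sum_{r<K}EI_r$, and the claim follows with $R_\gamma=4C_\gamma/\gamma$.
\end{proof}

\begin{lem}\label{lem:tilt}
Let $Q$ be a product law for $\mu\in[-b,b]^p$. Let $dQ'/dQ$ be proportional to $e^{u^\top\mu}$, where $b\|u\|_\infty\le\varrho$. Put $\varsigma^2=\sum_ju_j^2\var_Q(\mu_j)$. As $\varrho\to0$, uniformly in all other quantities,
\[
\TV(Q,Q')\le2\Phi(\varsigma/2)-1+o(1),\qquad H^2(Q,Q')\le\varsigma^2/4+o(1).
\]
\end{lem}

\begin{proof}
It suffices to consider sequences with $\varrho\to0$ and $\varsigma\to\varsigma_0\in[0,\infty]$. The case $\varsigma_0=\infty$ is trivial. Otherwise, $V=u^\top(\mu-E_Q\mu)$ is under $Q$ a sum of independent centered terms bounded by $2\varrho$. Lindeberg's theorem gives $V\Rightarrow\cN(0,\varsigma_0^2)$, and Taylor expansion gives $\log E_Qe^V=\{1+O(\varrho)\}\varsigma^2/2$.

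Thus $\Lambda=dQ'/dQ$ converges in law to $\exp(\varsigma_0Z-\varsigma_0^2/2)$. Both $(1-\Lambda)_+$ and $\sqrt\Lambda$ are uniformly integrable. It follows that $\TV=E_Q(1-\Lambda)_+\to2\Phi(\varsigma_0/2)-1$ and $H^2=2-2E_Q\sqrt\Lambda\to2-2e^{-\varsigma_0^2/8}\le\varsigma_0^2/4$.
\end{proof}

We now fix a prior. Let $\rho=(s-s^{2/3})/p$ and $a_0^2=\xi^2/(s-2s^{2/3})$. The entries of $\eta$ are independent, equal to $a_0$ and to $-a_0$ with probability $\rho/2$ each, and zero otherwise. By Chebyshev's inequality, with prior probability $1-o(1)$,
\begin{equation}\label{good}
\|\eta\|_0\le s\qquad\text{and}\qquad\xi^2\le\|\eta\|_2^2\le sa_0^2=\{1+o(1)\}\xi^2.
\end{equation}
Let $P_{\tau,\eta}$ be the law of $\hat\tau$ when $\theta_1=0$, $\theta_2=\eta$ and $\tau^0=\tau$. Let $\Av$ denote the average over this prior and over $\tau$ uniform on $\{N,\dots,2N-1\}$.

\begin{lem}\label{lem:key}
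Suppose Conditions A and C hold. Let $m\ge1$ be integers with $m=O(v_T)$ and $m\xi^2\log p=o(s)$. Uniformly over one pass estimators with $M$ bits,
\begin{align*}
\Av\TV(P_{\tau,\eta},P_{\tau+m,\eta})&\le2\Phi\Big(\frac m{2v_T}\Big)-1+o(1),\\
\Av H^2(P_{\tau,\eta},P_{\tau+m,\eta})&\le\frac{m^2}{4v_T^2}+o(1).
\end{align*}
\end{lem}

\begin{proof}
Let $\mathsf d$ stand for either $\TV$ or $H^2$. Both are jointly convex, so we may condition on the seed and assume that the estimator is deterministic. Fix $\gamma>0$ and put
\[
\mu=\sqrt m\,\eta,\qquad b=\sqrt m\,a_0,\qquad K=\lceil R_\gamma/b^2\rceil.
\]
Then $b^2\log p\to0$, $(K+1)b^2=O(1)$ and $(K+1)m=O(s/\xi^2)=o(N)$.

Fix $\tau$. For $0\le r\le K$, let $B_r=(\tau+rm,\tau+(r+1)m]$ and $X_r=m^{-1/2}\sum_{t\in B_r}x_t$. Let $Z_r$ be the state at the end of $B_r$. Let $\cR$ collect the deviations of the observations in these blocks from their block averages.

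Under both change points, $X_1,\dots,X_K$ are $\cN(\mu,I_p)$ given $\mu$. The mean of $X_0$ is $\mu$ under $\tau$ and zero under $\tau+m$. The variables $(x_1,\dots,x_\tau,\cR)$ have the same law in both cases and are independent of $(\mu,X_0,\dots,X_K)$. Put
\[
Y=X_1+\dots+X_K,\qquad\cF_r=\sigma(\cR,X_1,\dots,X_r),\qquad\cD=(Z_K,\cR,X_1,\dots,X_K).
\]
Let $Q_1$ and $Q_0$ be the laws of $(\mu,\cD)$ under $\tau$ and $\tau+m$, respectively. Under both, $\hat\tau$ is generated from $(\mu,Z_K)$ by the same Markov kernel. Hence
\begin{equation}\label{dp}
E_\eta\,\mathsf d(P_{\tau,\eta},P_{\tau+m,\eta})\le\mathsf d(Q_1,Q_0).
\end{equation}

{\it Step 1: reduction to pure noise.} Let $\Gamma$ be the marginal law of $K+1$ vectors that are independent $\cN(\mu,I_p)$ given $\mu$. Let $\Pi_y$ be the posterior of $\mu$ when their sum is $y$. It is a product law, whose $j$th factor gives weights proportional to $1-\rho$ at $0$ and to $(\rho/2)e^{\pm by_j-(K+1)b^2/2}$ at $\pm b$. The chi-square divergence of $\Gamma$ from the standard normal law is
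\[
\big[1+\rho^2\{\cosh((K+1)b^2)-1\}\big]^p-1=O(s^2/p)=o(1).
\]

To generate $Q_1$, draw $(X_0,\dots,X_K)$ from $\Gamma$, run the algorithm, and draw $\mu$ from $\Pi_{Y+X_0}$. To generate $Q_0$, draw $(X',X_1,\dots,X_K)$ from $\Gamma$ and an independent standard normal $X_0$, run the algorithm, and draw $\mu$ from $\Pi_{Y+X'}$. Replacing $\Gamma$ by the standard normal law changes each of $Q_1$ and $Q_0$ by $o(1)$ in total variation.

After this replacement, $\cD$ has in both cases the law that it has when the whole stream is pure noise. Write $P_0$ and $E_0$ for that measure and its expectation. The second construction depends on $X'$ only through the fact that it is standard normal and independent of $\cD$. By convexity,
\begin{equation}\label{couple}
\mathsf d(Q_1,Q_0)\le E_0\,\mathsf d(\Pi_{Y+X_0},\Pi_{Y+X'})+o(1)
\end{equation}
for every such $X'$, however it is coupled with $X_0$. The rest of the proof takes place under $P_0$.

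{\it Step 2: the coupling.} Write $X_{0,<j}$ for the first $j-1$ entries of $X_0$. Let $G_j$ be the conditional distribution function of $X_{0j}$ given $(X_{0,<j},\cD)$. It is continuous, since $Z_K$ takes finitely many values. Define $X'_j=\Phi^{-1}\{G_j(X_{0j})\}$. Each $X_j'$ is standard normal and independent of $(X_{0,<j},\cD)$. Thus $X'$ is standard normal and independent of $\cD$.

Let $I_{jr}$ be the mutual information $I(X_{0j};Z_r\mid X_{0,<j})$ computed under the conditional law given $\cF_r$. It is an $\cF_r$-measurable variable with values in $[0,\bar M]$. Given $(X_{0,<j},\cF_K)$, the variable $X_{0j}$ is standard normal. Theorem \ref{thm:tal} therefore yields
\begin{equation}\label{transport}
E_0\{(X_{0j}-X_j')^2\mid\cF_K\}\le2I_{jK}.
\end{equation}

The law of $(X_0,Z_r)$ given $\cF_{r+1}$ is the same as given $\cF_r$. Moreover, given $\cF_{r+1}$, the state $Z_{r+1}$ is a function of $Z_r$. By data processing, $I_{j,r+1}\le I_{jr}$ almost surely. This is where the single pass is used. Put $\Lambda_j=\cosh(bY_j)e^{-Kb^2/2}$, where $Y_j$ is the $j$th entry of $Y$. Applying \eqref{transport}, Lemma \ref{lem:stop} in each coordinate, and the chain rule, we obtain
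\begin{equation}\label{weighted}
\sum_jE_0\{\Lambda_j(X_{0j}-X_j')^2\}\le(1+2\gamma)\frac{b^2}2J_\tau,\qquad J_\tau=\sum_{r=0}^{K-1}I(X_0;Z_r\mid\cF_r).
\end{equation}

{\it Step 3: the memory constraint.} For $u\le t$, let $\iota(u,t)=I(x_u;S_t\mid x_{u+1},\dots,x_t)$. By the chain rule,
\[
\sum_{u\le t}\iota(u,t)=I(x_1,\dots,x_t;S_t)\le\bar M.
\]
Let $t=\tau+(r+1)m$. Conditioning on $\cF_r$ fixes $x_{\tau+m+1},\dots,x_t$, the deviations within $B_0$, and variables independent of $x_1,\dots,x_t$. The deviations within $B_0$ together with $X_0$ are equivalent to $(x_u)_{u\in B_0}$. Hence
\[
I(X_0;Z_r\mid\cF_r)\le I\big((x_u)_{u\in B_0};S_t\mid x_{\tau+m+1},\dots,x_t\big)=\sum_{u\in B_0}\iota(u,t).
\]
A pair $(u,t)$ arises from at most one pair $(\tau,r)$, because $r=\lfloor(t-u)/m\rfloor$. Also $t$ takes at most $N+Km$ values. Therefore
\begin{equation}\label{budget}
\frac1N\sum_{\tau=N}^{2N-1}J_\tau\le\Big(1+\frac{Km}N\Big)\bar M=\{1+o(1)\}\bar M.
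\end{equation}

{\it Step 4: conclusion.} The event $\mathcal E=\{\|X_0\|_\infty\vee\|X'\|_\infty\le2\sqrt{\log p}\}$ has probability $1-O(1/p)$. On $\mathcal E$, Lemma \ref{lem:tilt} applies with $Q=\Pi_{Y+X'}$, $u=X_0-X'$ and $\varrho=4b\sqrt{\log p}\to0$. On the same event,
\[
\var_Q(\mu_j)\le\frac{\rho b^2}{1-\rho}\cosh(bY_j+bX_j')e^{-(K+1)b^2/2}\le\{1+o(1)\}\rho b^2\Lambda_j.
\]
Since $\rho b^4\sim m^2\xi^4/(ps)$, the bounds \eqref{weighted} and \eqref{budget} give
\[
\frac1N\sum_\tau E_0(\varsigma^2\one_{\mathcal E})\le\{1+2\gamma+o(1)\}\frac{\rho b^4\bar M}2=\{1+2\gamma+o(1)\}\frac{m^2}{v_T^2}.
\]
Both bounds in Lemma \ref{lem:tilt} are increasing concave functions of $\varsigma^2$. Combine \eqref{dp} and \eqref{couple} with Jensen's inequality, and let $\gamma\downarrow0$, using $m=O(v_T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $m=\lfloor2xv_T\rfloor+1$. Then $m/v_T\to2x$ and $m\xi^2\log p=O(\sqrt{s\log p})=o(s)$. In particular $m=o(N)$. Put $F_\tau(y)=E_\eta P_{\tau,\eta}(\hat\tau-\tau\le y)$. The event $\{\hat\tau\le\tau+xv_T\}$ shows that
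\[
F_\tau(xv_T)-F_{\tau+m}(xv_T-m)\le E_\eta\TV(P_{\tau,\eta},P_{\tau+m,\eta}).
\]
Replacing $F_{\tau+m}$ by $F_\tau$ changes the average over $\tau$ by at most $m/N$. Since $xv_T-m<-xv_T$, Lemma \ref{lem:key} gives
\begin{equation}\label{bayes}
\Av P_{\tau,\eta}\big(|\hat\tau-\tau|\le xv_T\big)\le2\Phi(x)-1+o(1).
\end{equation}
By \eqref{good}, the prior gives mass $1-o(1)$ to $\Theta$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
The assumptions imply those of Theorem \ref{thm:lower}. Write the risk as
\[
\int_0^{\sup L}P\big\{L(|\hat\tau-\tau^0|/v_T)>y\big\}\,dy,
\]
and note that each set $\{L>y\}$ is a half line. The prior in \eqref{bayes} does not depend on $x$. Fatou's lemma and the continuity of $\Phi$ thus show that the average risk of any one pass estimator is at least $EL(|Z|)-o(1)$. Theorem \ref{thm:alg2} and dominated convergence give the matching upper bound, uniformly over $\Theta$. Part (ii) follows from Theorem \ref{thm:alg2} and from Theorem \ref{thm:lower} applied to the midpoint of the interval.
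\end{proof}

\subsection{Proofs of Section \ref{sec:law}}

\begin{proof}[Proof of Theorem \ref{thm:fisher}]
By adding unused bits we may assume that $\bar M/(ps)\to\beta$. Fix $h>0$ and let $m=\lceil h/\xi^2\rceil$. Then $m\xi^2\to h$ and $m^2/v_T^2\to h^2\beta/2$. By Lemma \ref{lem:key}, there are $\tau\in[N,2N)$ and $\eta$ satisfying \eqref{good} such that
\[
H^2(P_{\tau,\eta},P_{\tau+m,\eta})\le h^2\beta/8+o(1).
\]
Both parameter sequences lie in $\Theta$. The statistic $\|\eta\|_2^2(\hat\tau-\tau)$ converges in law to $G$ under the first and to $G(\cdot-h)$ under the second. The Hellinger distance is lower semicontinuous under weak convergence, so
\[
H^2\{G,G(\cdot-h)\}\le h^2\beta/8\qquad\text{for all }h>0.
\]
In particular, the convolutions of $G$ with shrinking uniform laws converge to $G$ in total variation. Hence $G$ has a density $g$. The last display says that the difference quotients of $\sqrt g$ have squared $L^2$ norm at most $\beta/8$. Therefore $\sqrt g$ has a weak derivative satisfying the same bound.
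\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
If $M/(ps)$ is bounded along a subsequence, Theorem \ref{thm:fisher} applied along it excludes the density \eqref{density}. If $M/(ps)\to\infty$, combine Theorem \ref{thm:alg3} with \eqref{argmax}.
\end{proof}

\subsection{Proofs of Section \ref{sec:alg}}\label{app:alg}

We begin with three reductions.

{\it Finite precision.} Before the final reading, the only real numbers stored are sums of one coordinate of the data over an interval of time. They affect the procedure only through at most $CpT^2$ comparisons. In each, a normal variable of variance at least one is compared with an independent threshold, or with an independent lattice of thresholds of spacing at least $1/T$. Round all inputs to multiples of $(pT)^{-6}$. The probability that any comparison changes is $O\{pT^4(pT)^{-6}\}=o(1)$. With probability $1-o(1)$ all inputs are bounded by $pT$, and then each sum fits in $C\ell_T$ bits. We may therefore analyze exact arithmetic. Step 3 of Algorithm 1 keeps the total memory below $M$ for large $T$.

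{\it Nuisance estimates.} With probability $1-o(1)$ we have $\|\hat\theta_i-\theta_i\|_\infty\le r_T$ for $i=1,2$. We condition on end segments for which this holds. The observations in $(N',T-N']$ are independent of them. The support of $\hat\eta$ is then contained in that of $\eta$, and by Condition C,
\begin{equation}\label{nuis}
r_T^2/a_T^2\le16\ell_T/s\to0,\qquad\|\hat\eta-\eta\|_2\le4r_T\sqrt s=o(\xi).
\end{equation}

{\it The ideal run.} Call a run {\it ideal} if the capacity is unlimited and no record is truncated. Let $e_0$ and $k_0$ be the epoch and the block that contain $\tau^0$. They exist because $n=o(N)$. An overflow removes a whole epoch and leaves the others unchanged. The actual and ideal outputs therefore agree if the ideal run selects $e_0$, no overflow occurs during $e_0$, and no record with $j\in\cJ$ is truncated. Moreover, the actual memory used during $e_0$ is at most the total final length of the ideal records that are present at its start or are opened in it. We call these the {\it active} records.

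Below, $A_e$ and $V_e$ refer to the ideal run, and $\lambda_k$ is the fraction of block $k$ that comes after $\tau^0$. Until stated otherwise $\delta$ is fixed. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $\delta$, but they are uniform over $\Theta$ and over the conditioning. In all three archives $ma_T^2\to0$. Hence $na^2\to\kappa$ and $n/m\to\infty$.

\begin{lem}\label{lem:archive}
For each archive, conditionally on the offset, the following hold.

(i) The number of active records has mean at most $2p\{2+2c/\kappa+o(1)\}$ and variance $O(p)$. With the quantizer $q_\Delta$, their expected total length is at most $Cp(1+c/\kappa)\{n/(m\Delta)+\ell_T\}$ bits for large $T$.

(ii) The events $\{j\in A_{e_0}\}$, $j\in\cJ$, are independent, with probabilities at least $1-\exp\{-c(2w_j/a-1)_+\}-o(1)$.

(iii) The expected number of eligible epochs before $e_0$ is $O(1)$.

(iv) Given $A_e$, the entries of epoch $e$ are $q_{kj}=q(z_{kj})$, where the $z_{kj}$ are independent $\cN\{\sqrt m(\lambda_kw_j+d_{kj}),1\}$ variables and $|d_{kj}|\le r_T$.
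\end{lem}

\begin{proof}
On observations from the first distribution, the walk in Step 2 of Algorithm 1 has normal increments with variance $a^2$ and mean $-\{1+o(1)\}a^2/2$, by \eqref{nuis}. Let $\nu$ be its time to reach $-c$ on an infinite sequence of such observations. A normal law has decreasing mean residual life, so the expected overshoot is $O(a)=o(1)$. Wald's identity and Chernoff's bound with exponent $1/2$ give
\[
E\nu\le\{2c+o(1)\}/a^2,\qquad P(\nu>t)\le e^{c/2-a^2t/10}.
\]
A record of epoch $e_0-1-i$ is present at the start of $e_0$ with probability $P(\nu>in)$, and
\begin{equation}\label{alive}
\sum_{i\ge0}P(\nu>in)\le1+E\nu/n\le1+2c/\kappa+o(1).
\end{equation}
This gives the mean in (i). The counts for different $j$ are independent. Each has $L^2$ norm at most $2+2\sum_{i\ge0}e^{c/4-a^2in/20}=O(1)$, which gives the variance.

The length of a record is independent of the observations that decide its erasure. Entries written before $e_0$ have $E|z|\le2$. In each block of $e_0$, the jump adds at most $2\sqrt m\|\eta\|_1=o(s)$ to the sum of $E|z|$ over coordinates and signs. This proves (i).

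After the change, the walk for $(j,\sigma_j)$ has increments $\cN(a^2y,a^2)$ with $y=w_j/a-1/2+o(1)$. If $y>0$, the exponential of $-2y$ times the walk is a martingale. The walk thus reaches $-c$ with probability at most $e^{-2cy}$, which proves (ii).

By \eqref{alive}, $\sum_{e<e_0}EV_e=O(\|\hat\eta\|_2^2)=O(\xi^2)$, and (iii) follows from Markov's inequality. Finally, $A_e$ depends only on observations after epoch $e$. This gives (iv), with
\[
d_{kj}=\sigma_j\big\{(1-\lambda_k)(\theta_{1j}-\hat\theta_{1j})+\lambda_k(\theta_{2j}-\hat\theta_{2j})\big\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg2}]
We have $\xi^2v_T^2a_T^2=2p/\bar M$. For Archives I and II it follows that
\begin{equation}\label{scales}
m\xi^2\to\infty,\qquad ma_T^2\asymp p/M,\qquad\ell_T=o(n/m),\qquad msr_T^2=O(p\ell_T/M)=o(1).
\end{equation}
The choice of archive is fixed by our conditioning.

{\it Step 1: no overflow.} There are at most $e^{k\mathsf h(y)}$ binary strings of length $k$ with at most $yk\le k/2$ ones. Also $\mathsf h\{(1+\delta)\varpi\}\le(1+\delta)\mathsf h(\varpi)$ by concavity. By Lemma \ref{lem:archive}(i), the length in nats of the active records of Archive I is at most
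\[
\{1+o_p(1)\}\,\frac{4p(1+\delta)}\delta\cdot\frac{(1+\delta)\mathsf h(\varpi)\delta^2}{ma_T^2}=\{1+o_p(1)\}\frac{(1+\delta)^2}{1+6\delta}\bar M.
\]
This is below $(1-2\delta)\bar M$ with probability $1-o(1)$.

When Archive I is read, $\max_{j\in\cJ}\sqrt m(w_j+r_T)\to0$. Each entry of a record with $j\in\cJ$ then equals one with probability $\varpi+o(1)$. By Hoeffding's inequality, $\ell_T=o(n/m)$ and a union bound, no such record is truncated, with probability $1-o(1)$.

For Archive II, $n/m\sim\delta^5\bar M/(2p)$. The expected length of its active records is at most $C\delta^4M$. An overflow during $e_0$ thus has probability at most $C\delta^3$.

{\it Step 2: the surviving signal.} Suppose Archive II is read. Each $j\in\cJ$ is lost with probability at most $e^{-3/\delta}+o(1)$. By Markov's inequality, $e_0$ is eligible with probability at least $1-\delta$.

Suppose Archive I is read, and put $y_j=w_j/a_T$. Then $|\cJ|\le s$ and, for large $T$, $\sum_{j\in\cJ}y_j^2\ge(1-2\delta)s$. For $y\ge0$,
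\[
y^2\big(1-e^{-\delta(2y-1)_+}\big)\ge\big(1-\tfrac32\delta\big)\delta\,y^2\min\{(2y-1)_+,3\}\ge\big(1-\tfrac32\delta\big)\delta\,(2y^2-1).
\]
The last step is clear for $y\ge2$. For $y\le2$ it follows from
\[
y^2(2y-1)-(2y^2-1)=(y-1)^2(2y+1)\ge0.
\]
Lemma \ref{lem:archive}(ii) now gives $EV_{e_0}\ge(1-6\delta)\delta\xi^2$ for large $T$. It also gives $\var(V_{e_0})\le\sum_{j\in\cJ}w_j^4=O(\xi^4/s)$. With probability $1-o(1)$, therefore,
\begin{equation}\label{energy}
V_{e_0}\ge(1-7\delta)\delta\xi^2,
\end{equation}
and in particular $e_0$ is eligible.

{\it Step 3: one block.} Condition on the offset and on $A_e$, where $e$ is eligible. We use Lemma \ref{lem:archive}(iv). Since $0<\bar q'\le1$, the relations \eqref{scales} give
\[
|E\Psi_k(\lambda_k)|\le\sqrt m\,r_T\sum_{j\in A_e}w_j\le r_T\sqrt{msV_e}=o(\sqrt{V_e}).
\]

In Archive II we have $\bar q(y)=y$. Thus $\Psi_k'=-\sqrt m\,V_e$, and $\var\Psi_k(\lambda_k)\le5V_e/4$. For large $T$,
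\begin{equation}\label{mseII}
m^2E(\hat\lambda_k-\lambda_k)^2\le2m/V_e\le5\delta^2v_T^2.
\end{equation}

In Archive I we have $\bar q(y)=\Phi(y-1/\delta)$, and all shifts tend to zero uniformly. Hence
\begin{equation}\label{slope}
\Psi_k'(\lambda)=-\{1+o(1)\}\varphi(1/\delta)\sqrt m\,V_e,\qquad\var\Psi_k(\lambda_k)=\{1+o(1)\}\varpi(1-\varpi)V_e,
\end{equation}
uniformly in $\lambda\in[0,1]$. Since $\max_{j\in A_e}w_j^2/V_e=O(1/s)$, the Berry--Esseen theorem shows that $\Psi_k(\lambda_k)/\{\varpi(1-\varpi)V_e\}^{1/2}$ is within $o(1)$ of $\cN(0,1)$ in Kolmogorov distance.

In both archives $|\hat\lambda_k-\lambda_k|\le|\Psi_k(\lambda_k)|/\min_{[0,1]}|\Psi_k'|$, so that
\begin{equation}\label{consistent}
E(\hat\lambda_k-\lambda_k)^2=O\{1/(m\xi^2)\}=o(1).
\end{equation}

{\it Step 4: selection.} In an epoch before $e_0$ all $\lambda_k$ are zero. By \eqref{consistent} and Lemma \ref{lem:archive}(iii), such an epoch is selected with probability $o(1)$. Because the offset is uniform, $k_0$ is neither the first nor the last block of $e_0$, with probability $1-o(1)$. For the same reason $\lambda_{k_0}$ is asymptotically uniform on $(0,1)$. Thus $\hat e=e_0$ whenever $e_0$ is eligible, apart from an event of probability $o(1)$.

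Given $A_{e_0}$, the $\hat\lambda_k$ are independent. Lemma \ref{lem:sign} and \eqref{consistent} give $k'\in\{k_0-1,k_0\}$ with probability $1-o(1)$. The two neighbors of $k_0$ have $\lambda_k\in\{0,1\}$, so $\hat k=k_0$ with probability $1-o(1)$. On these events,
\[
\hat\tau-\tau^0=-m(\hat\lambda_{k_0}-\lambda_{k_0}).
\]

{\it Step 5: conclusion.} If Archive II is read, \eqref{mseII} gives $|\hat\tau-\tau^0|\le\sqrt\delta\,v_T$ with probability at least $1-C\delta-o(1)$.

If Archive I is read, $\hat\lambda_{k_0}$ is an interior root of $\Psi_{k_0}$ with probability $1-o(1)$. By \eqref{slope}, $(\hat\tau-\tau^0)/\hat v$ is within $o(1)$ of $\cN(0,1)$ in Kolmogorov distance. By \eqref{energy} and the definition of $m$, with probability $1-o(1)$,
\[
\frac{\hat v^2}{v_T^2}\le\frac{1+6\delta}{1-7\delta}\cdot\frac{2\varpi\,\mathsf h(\varpi)}{\varphi(1/\delta)^2}.
\]
As $\delta\to0$ we have $\varpi\sim\delta\varphi(1/\delta)$ and $\mathsf h(\varpi)\sim\varpi/(2\delta^2)$. The right side therefore tends to one.

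Finally, Archive I is read whenever $\|\eta\|_\infty\le\delta^{-4}a_T$ and $T$ is large. For each fixed $\delta$ all error terms are uniform over $\Theta$. A diagonal choice of $\delta_T\to0$ now gives all assertions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg3}]
First keep $\delta$ fixed, so that $n/m\asymp s$. By Lemma \ref{lem:archive}(i), the active records have expected length $O(ps)=o(M)$. An overflow during $e_0$ thus has probability $o(1)$.

Let $\bar\eta$ be $\hat\eta$ with the entries outside $A_{e_0}$ set to zero. The coordinates with $w_j<\delta a_T$ contribute at most $\delta^2\xi^2$ to $\|\hat\eta\|_2^2$. Each other coordinate is lost with probability at most $e^{-1/\delta}+o(1)$. Together with \eqref{nuis}, this gives $E\|\bar\eta-\eta\|_2^2\le C\delta^2\xi^2$ for large $T$. In particular, $e_0$ is eligible with probability at least $1-C\delta^2$.

Given $A_e$, the variables $D_k$ are independent and satisfy
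\begin{equation}\label{Dk}
\big|ED_k-m(\lambda_k-\tfrac12)V_e\big|\le mr_T\sqrt{sV_e}=o(m\xi^2),\qquad\var D_k\le2mV_e.
\end{equation}
In an eligible epoch, the sum of $\lceil\sqrt s\rceil$ of them from one side of the change has the wrong sign with probability $O(s^{-1/2})$. The block $k_0$ is among the last $\lceil\sqrt s\rceil$ of its epoch with probability $o(1)$. By Lemma \ref{lem:archive}(iii), $e_0$ is selected with probability at least $1-C\delta^2-o(1)$.

Now let $\delta_T\to0$ slowly. Then $e_0$ is retained and selected with probability $1-o(1)$, and $\|\bar\eta-\eta\|_2=o_p(\xi)$, uniformly over $\Theta$. It suffices to consider parameter sequences along which $\xi$ and $\|\eta\|_2/\xi$ converge. The distance from $\tau^0$ to the ends of $e_0$, multiplied by $\xi^2$, tends to infinity in probability. Also $m\xi^2\le2$. Theorem \ref{thm:hr} and \eqref{Dk}, applied on each side of $k_0$, give $\xi^2(\breve\tau-\tau^0)=O_p(1)$. The same argument applies to $\tilde\tau^*$.

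Let $D_k^*$ be the increment of $C^*$ over block $k$. Given $A_{e_0}$, the differences $D_k-D_k^*$ are independent. Their means are $o_p(m\xi^2)$ uniformly in $k$, and their variances are at most
\[
m\|\bar\eta-\eta\|_2^2+m\delta_T^2V_{e_0}=o_p(m\xi^2).
\]
Fix $R$. By Kolmogorov's inequality, on the block endpoints within $R/\xi^2$ of $\tau^0$, the criterion of Algorithm 3 equals $C^*$ up to an additive constant and a uniform $o_p(1)$ error.

If $\xi\to0$, the mesh $m\xi^2$ tends to zero. The rescaled process $C^*-C^*(\tau^0)$ converges weakly, uniformly on compact sets, to a two sided Brownian motion with positive triangular drift. If instead $\xi$ has a positive limit, then $m=1$ eventually, and the limit is a two sided Gaussian random walk with positive drift. In either case $\breve\tau$ is tight on this scale and minimizes $C^*$ up to $o_p(1)$. The limit process has an almost surely unique minimizer. Hence $\xi^2(\breve\tau-\tilde\tau^*)\to0$ in probability.
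\end{proof}

\section{Auxiliary results}

\begin{thm}[Talagrand \cite{Tal}]\label{thm:tal}
If a real random variable $X$ has law $Q$ and continuous distribution function $G$, then
\[
E\big[X-\Phi^{-1}\{G(X)\}\big]^2\le2\,{\rm KL}\{Q\,\|\,\cN(0,1)\}.
\]
\end{thm}

\begin{thm}[H\'ajek and R\'enyi \cite{HR}]\label{thm:hr}
Let $U_1,U_2,\dots$ be independent and centered, with variances at most $v$. For every integer $k\ge1$ and every $\epsilon>0$,
\[
P\Big(\sup_{i\ge k}\frac{|U_1+\dots+U_i|}i\ge\epsilon\Big)\le\frac{2v}{k\epsilon^2}.
\]
\end{thm}

\begin{lem}\label{lem:sign}
Let $U_1,\dots,U_n\in\{-1,1\}$ be independent, and let $\gamma<1/2$. Suppose $P(U_i=1)\le\gamma$ for $i<k_0$ and $P(U_i=-1)\le\gamma$ for $i>k_0$. With probability at least $1-4\gamma$, every minimizer of $\sum_{i\le k}U_i$ over $0\le k\le n$ lies in $\{k_0-1,k_0\}$.
\end{lem}

\begin{proof}
A simple random walk that steps up with probability $1-\gamma$ stays strictly positive at all positive times with probability $1-2\gamma$. Compare it with the partial sums of $U_{k_0+1},U_{k_0+2},\dots$ and with those of $-U_{k_0-1},-U_{k_0-2},\dots$.
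\end{proof}

\end{document}
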